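\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[capitalize,noabbrev]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\mbf}{\mathbf}
\newcommand{\sbf}{\boldsymbol}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\condE}[2]{\mathbb{E}\left[#1\,\middle|\,#2\right]}
\newcommand{\I}[1]{\mathbb{I}\left\{#1\right\}}
\newcommand{\T}{^\top}
\newcommand{\rolints}{\texttt{RoLinTS}\xspace}
\newcommand{\rolinucb}{\texttt{RoLinUCB}\xspace}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{A Simple Regret Analysis of Robust Contextual Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayes regret proofs for linear bandits usually work with the joint posterior of all arms and the determinant of its covariance. Zhu and Kveton took this route to analyze \rolinucb and \rolints, two algorithms for linear bandits with arm-specific random effects. We prove their bound, with the same constants, from the scalar posterior of one arm at a time. A single threshold inequality controls the regret of both algorithms in one round, and Jensen's inequality controls the sum of posterior variances. The proof has no confidence events, determinants, or eigenvalues. It also does not need probability matching. It therefore covers \rolints as its pseudo-code is written, with an independent sample for each arm, a case that the original argument does not reach.
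\end{abstract}

\section{Introduction}
\label{sec:introduction}

In a \emph{contextual linear bandit} \citep{li10,abbasi11}, an agent repeatedly chooses among $K$ arms whose mean rewards are linear in observed $d$-dimensional features. Since features rarely describe an arm completely, \citet{zhu22} added an unknown random offset to each arm and called the result a \emph{robust contextual linear bandit}. They proposed an \emph{upper confidence bound (UCB)} algorithm \rolinucb and a \emph{Thompson sampling (TS)} algorithm \rolints. Their main theorem is an explicit $\tilde{O}(\sqrt{(d+K)n})$ bound on the Bayes regret of both over $n$ rounds.

The algorithms use only two numbers per arm, a posterior mean and a posterior variance. The original proof uses much more. It builds a second posterior in $d+K$ dimensions and matches it to the first. It then treats TS and UCB by separate decompositions over confidence events, and ends with a log-determinant calculation. For TS, it relies on \emph{probability matching}, meaning that the pulled and optimal arms have the same conditional distribution. This property can fail when the arms are sampled separately, as they are in \rolints.

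We show that the two numbers per arm are also enough for the analysis. Our contributions are as follows. First, we bound the regret of both algorithms in one round by comparing each mean reward to the winning index. This step is valid under any dependence among the arms (\cref{sec:one round}). Second, we bound the sum of posterior variances without matrix analysis, by evaluating the likelihood of all-zero rewards in two ways (\cref{sec:variances}). These steps give the full theorem (\cref{sec:analysis}). Finally, a small change in the second step gives a bound that adapts to small offsets, which \citet{zhu22} asked for (\cref{sec:extension}).

\section{Related Work}
\label{sec:related work}

The closest analysis is Proposition 5 of \citet{russo14}, which builds on \citet{srinivas10}. It bounds the expected excess of the best mean reward over its UCB by a sum of Gaussian tail integrals. The shortest analysis of exact Gaussian TS that we know is by \citet{takeno24}, who write the regret as the expected perturbation of the pulled arm. The two easy cases of our \cref{lem:one round}, (a) and (c), follow these works. Their TS proofs need a sample from the joint posterior, and so do those of \citet{hamidi21} and \citet{zhu26}.

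Our threshold inequality is classical and was used by \citet{lai76} for maxima of dependent variables. We apply it with a random threshold, the winning index. Conditioning on the samples of the other arms is familiar from the analysis of multi-armed TS \citep{agrawal13}. Independent samples for correlated arms were analyzed by \citet{zhang21} in a frequentist setting, using inflated variances and anti-concentration. \citet{kitamura26} avoid anti-concentration by changing the algorithm. Neither result gives the bound studied here, and we know of no earlier proof of it for independent samples.

Our bound on the sum of variances is a form of the elliptical potential lemma \citep{dani08,abbasi11}. Its usual proof combines rank-one determinant updates with a determinant-trace inequality. \citet{carpentier20} gave another proof, which tracks eigenvalues. We keep the standard comparison of a variance to a logarithm \citep{srinivas10} and use the marginal likelihood as a potential, as in online regression \citep{vovk01}. This potential is a power of the usual determinant, but we never need to express it that way.

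\section{Robust Contextual Linear Bandits}
\label{sec:setting}

We write $[n] = \{1, \dots, n\}$ and $y_+ = \max\{y, 0\}$. The indicator of an event is $\I{\cdot}$, the standard normal density is $\phi$, and $\tilde{O}$ hides logarithmic factors. Two elementary integrals recur. For $b \in \mathbb{R}$, $a \geq 0$, and $Z \sim \cN(0,1)$,
\begin{align}
  \int_b^\infty u \phi(u) \, du = \phi(b)\,, \qquad
  \E{e^{-a Z^2 / 2}} = (1 + a)^{-1/2}\,.
  \label{eq:integrals}
\end{align}

The model is that of \citet{zhu22}. There are $K \geq 2$ arms. In round $t \in [n]$, the agent sees a context $\mbf{x}_{i,t} \in \mathbb{R}^d$ for each arm $i$, pulls an arm $I_t$, and observes $r_{I_t,t}$, where
\begin{align*}
  r_{i,t} = \mu_{i,t} + \epsilon_{i,t}\,, \qquad
  \mu_{i,t} = \mbf{x}_{i,t}\T \sbf{\theta} + v_i\,.
\end{align*}
The variables $\sbf{\theta} \sim \cN(\mbf{0}, \lambda^{-1} \mbf{I}_d)$, $v_i \sim \cN(0, \sigma_0^2)$, and $\epsilon_{i,t} \sim \cN(0, \sigma^2)$ are independent, and $\lambda, \sigma_0, \sigma > 0$. The contexts may depend on earlier observations, but not otherwise on these variables. The history $H_t$ is everything that the agent has seen before pulling $I_t$, including the current contexts. The \emph{Bayes regret} is
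\begin{align*}
  R(n) = \sum_{t=1}^n \E{\max_{i \in [K]} \mu_{i,t} - \mu_{I_t,t}}\,.
\end{align*}

\section{Estimation}
\label{sec:estimation}

We recall the statistics of \citet{zhu22}. Suppose that arm $i$ is pulled $n_{i,t}$ times before round $t$. The contexts of these pulls are the rows of $\mbf{X}_{i,t}$ and their rewards are the entries of $\mbf{r}_{i,t}$. Their averages are $\bar{\mbf{x}}_{i,t}$ and $\bar{r}_{i,t}$, taken to be zero if $n_{i,t} = 0$. Let $w_{i,t} = n_{i,t} \sigma_0^2 / (n_{i,t} \sigma_0^2 + \sigma^2)$ and
\begin{align*}
  \mbf{M}_t
  & = \lambda \mbf{I}_d + \sigma^{-2} \sum_{i=1}^K
  (\mbf{X}_{i,t}\T \mbf{X}_{i,t} - w_{i,t} n_{i,t} \bar{\mbf{x}}_{i,t} \bar{\mbf{x}}_{i,t}\T)\,, \\
  \hat{\sbf{\theta}}_t
  & = \sigma^{-2} \mbf{M}_t^{-1} \sum_{i=1}^K
  (\mbf{X}_{i,t}\T \mbf{r}_{i,t} - w_{i,t} n_{i,t} \bar{\mbf{x}}_{i,t} \bar{r}_{i,t})\,.
\end{align*}
The estimate of $\mu_{i,t}$ and its variance are
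\begin{align}
  \hat{\mu}_{i,t}
  & = w_{i,t} \bar{r}_{i,t} + (\mbf{x}_{i,t} - w_{i,t} \bar{\mbf{x}}_{i,t})\T \hat{\sbf{\theta}}_t\,,
  \label{eq:mean} \\
  \tau_{i,t}^2
  & = \sigma_0^2 (1 - w_{i,t}) + (\mbf{x}_{i,t} - w_{i,t} \bar{\mbf{x}}_{i,t})\T
  \mbf{M}_t^{-1} (\mbf{x}_{i,t} - w_{i,t} \bar{\mbf{x}}_{i,t})\,.
  \label{eq:variance}
\end{align}
Note that $\tau_{i,t}$ does not involve the rewards, and that $\hat{\mu}_{i,t} = 0$ when all past rewards are zero.

\section{Algorithms}
\label{sec:algorithms}

Each algorithm forms an \emph{index} $U_{i,t} = \hat{\mu}_{i,t} + \tau_{i,t} \xi_{i,t}$ and pulls $I_t = \argmax_{i \in [K]} U_{i,t}$, with ties broken by a fixed rule. The two differ only in the multiplier,
\begin{align*}
  \text{\rolinucb:} \quad \xi_{i,t} = \sqrt{2 \log n}\,, \qquad\quad
  \text{\rolints:} \quad \xi_{i,t} \sim \cN(0,1)\,.
\end{align*}

There are two readings of \rolints. Algorithm 1 of \citet{zhu22} draws each index separately, so the $\xi_{i,t}$ are independent. Their proof treats the version that draws $(U_{i,t})_{i \in [K]}$ from the joint posterior of $(\mu_{i,t})_{i \in [K]}$. These are different algorithms. For instance, take $d = 1$ and three arms with contexts $1, 1, -1$ in round $1$. Independent sampling pulls the third arm with probability $1/3$, while the probability that it is optimal tends to $1/2$ as $\sigma_0 \to 0$. Our proof covers both readings.

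\section{Regret Analysis}
\label{sec:analysis}

The following is Theorem 1 of \citet{zhu22}.

\begin{theorem}
\label{thm:main}
In the Gaussian model of \cref{sec:setting}, suppose that the agent knows $\lambda$, $\sigma_0$, and $\sigma$, and that $\|\mbf{x}_{i,t}\| \leq L$ for all $i$ and $t$. Define
\begin{align*}
  \sigma_{\max}^2 = \sigma_0^2 + L^2 \lambda^{-1}\,, \qquad
  c = \log\left(1 + \frac{\sigma_{\max}^2 n}{\sigma^2 (d+K)}\right) \Big/
  \log\left(1 + \frac{\sigma_{\max}^2}{\sigma^2}\right)\,.
\end{align*}
Then for all $n \geq 1$, \rolinucb and both versions of \rolints satisfy
\begin{align*}
  R(n) \leq \sigma_{\max} \sqrt{2 c (d+K) n \log n} + \sqrt{2/\pi} \, \sigma_{\max} K\,.
\end{align*}
\end{theorem}

\subsection{Discussion}
\label{sec:discussion}

The simplest earlier route that we know combines the argument of \citet{russo14} with the elliptical potential lemma. It already avoids the confidence events of \citet{zhu22}. However, it still needs the joint posterior covariance and its agreement with \eqref{eq:variance}, a determinant identity for the product of the variance terms, and the spectral bound of a determinant by a trace. It also covers only the joint version of \rolints.

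Our proof removes all three matrix steps. Matrices occur only when we complete a square to check that \eqref{eq:mean} and \eqref{eq:variance} are posterior moments, which the earlier routes must do as well. After that, the tools are the two integrals in \eqref{eq:integrals}, symmetry, and the inequalities of Bernoulli, Jensen, and Cauchy-Schwarz. Independent sampling costs one scalar estimate, case (b) of \cref{lem:one round}. A reader who wants only the previously proved cases can skip it, together with the condition $\alpha \geq 2/\sqrt{\pi}$ and the separate treatment of $n = 1$ below.

\subsection{Proof of \cref{thm:main}}
\label{sec:proof}

For $n = 1$, we have $R(1) \leq \sum_i \E{|\mu_{i,1}|} \leq \sqrt{2/\pi} \, \sigma_{\max} K$. So let $n \geq 2$ and $\alpha = \sqrt{2 \log n}$. Then $\alpha \geq 2 / \sqrt{\pi}$, because $2 \log 2 > 1.38 > 4 / \pi$.

By \cref{lem:posterior} (\cref{sec:posterior}), $\mu_{i,t} \mid H_t \sim \cN(\hat{\mu}_{i,t}, \tau_{i,t}^2)$. Hence \cref{lem:one round} (\cref{sec:one round}) applies conditionally on $H_t$ and gives
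\begin{align*}
  \condE{\max_{i \in [K]} \mu_{i,t} - \mu_{I_t,t}}{H_t}
  \leq \alpha \, \condE{\tau_{I_t,t}}{H_t} + 2 \phi(\alpha) \sum_{i=1}^K \tau_{i,t}\,.
\end{align*}
By \cref{lem:variances} (\cref{sec:variances}), every run satisfies $\tau_{i,t} \leq \sigma_{\max}$ and $\sum_t \tau_{I_t,t}^2 \leq \sigma_{\max}^2 c (d+K)$. We sum over rounds, take expectations, and use $\sum_t \tau_{I_t,t} \leq (n \sum_t \tau_{I_t,t}^2)^{1/2}$ to get
\begin{align}
  R(n) \leq \alpha \sigma_{\max} \sqrt{c (d+K) n} + 2 n \phi(\alpha) \sigma_{\max} K\,.
  \label{eq:final}
\end{align}
This is the claim, since $2 n \phi(\alpha) = \sqrt{2/\pi}$. \qed

\section{Conclusions}
\label{sec:conclusions}

The regret bound for robust contextual linear bandits follows from scalar posteriors alone. Working with them removes the matrix analysis from the proof, and shows that \rolints keeps its guarantee although it ignores the correlations among arms.

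The analysis has limitations. Like the original, it needs Gaussian distributions with known hyper-parameters. In addition, the refinement in \cref{sec:extension} removes the additive term of order $K$ only for \rolints, because the confidence width of \rolinucb is fixed by the algorithm.

\appendix
\crefalias{section}{appendix}
\crefalias{subsection}{appendix}

\section{Posterior of a Single Arm}
\label{sec:posterior}

Contexts and pulls depend on the unknown parameters only through past observations. So the posterior is the normalized product of the prior and the Gaussian likelihood of the observed rewards, and it is defined for every value of those rewards. The next lemma is the classical mixed-model calculation, which also appears in \citet{zhu22}.

\begin{lemma}
\label{lem:posterior}
For every history, $\mu_{i,t} \mid H_t \sim \cN(\hat{\mu}_{i,t}, \tau_{i,t}^2)$.
\end{lemma}
\begin{proof}
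We omit $t$ and let $\eta_i = v_i - w_i (\bar{r}_i - \bar{\mbf{x}}_i\T \sbf{\theta})$. The posterior density is proportional to $e^{-Q/2}$, where
\begin{align*}
  Q
  & = \lambda \|\sbf{\theta}\|^2 + \sum_{i=1}^K \left[\frac{v_i^2}{\sigma_0^2} +
  \frac{\|\mbf{r}_i - \mbf{X}_i \sbf{\theta} - v_i \mbf{1}\|^2}{\sigma^2}\right] \\
  & = \lambda \|\sbf{\theta}\|^2 + \sum_{i=1}^K \left[\frac{\eta_i^2}{\sigma_0^2 (1 - w_i)} +
  \frac{\|\mbf{r}_i - \mbf{X}_i \sbf{\theta}\|^2 -
  w_i n_i (\bar{r}_i - \bar{\mbf{x}}_i\T \sbf{\theta})^2}{\sigma^2}\right] \\
  & = (\sbf{\theta} - \hat{\sbf{\theta}})\T \mbf{M} (\sbf{\theta} - \hat{\sbf{\theta}}) +
  \sum_{i=1}^K \frac{\eta_i^2}{\sigma_0^2 (1 - w_i)} + \text{const}\,.
\end{align*}
Here $\mbf{1}$ is the all-ones vector, and we completed the square first in each $v_i$ and then in $\sbf{\theta}$. Thus $\sbf{\theta} \sim \cN(\hat{\sbf{\theta}}, \mbf{M}^{-1})$ and $\eta_i \sim \cN(0, \sigma_0^2 (1 - w_i))$ are independent under the posterior. The claim follows from $\mu_i = w_i \bar{r}_i + (\mbf{x}_i - w_i \bar{\mbf{x}}_i)\T \sbf{\theta} + \eta_i$.
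\end{proof}

\section{Scalar Bayes Regret Analysis}
\label{sec:scalar analysis}

\subsection{Regret in One Round}
\label{sec:one round}

Fix numbers $\hat{\mu}_i \in \mathbb{R}$ and $\tau_i > 0$. Let $\mu_i = \hat{\mu}_i + \tau_i Z_i$, where $Z_1, \dots, Z_K$ are standard normal and arbitrarily dependent. Let $U_i = \hat{\mu}_i + \tau_i \xi_i$, where the vector $\xi$ is independent of the vector $Z$, and let $I = \argmax_i U_i$.

\begin{lemma}
\label{lem:one round}
Let $\alpha \geq 2 / \sqrt{\pi}$. Suppose that (a) all $\xi_i$ equal $\alpha$, or (b) the $\xi_i$ are independent standard normal variables, or (c) $\xi$ has the same distribution as $Z$. Then
\begin{align*}
  \E{\max_i \mu_i - \mu_I} \leq \alpha \, \E{\tau_I} + 2 \phi(\alpha) \sum_{i=1}^K \tau_i\,.
\end{align*}
\end{lemma}
\begin{proof}
Since $I$ is independent of $Z$, we have $\E{\mu_I} = \E{\hat{\mu}_I} = \E{U_I - \tau_I \xi_I}$. Together with the threshold inequality $\max_i \mu_i - U_I \leq \sum_i (\mu_i - U_I)_+$, this gives
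\begin{align}
  \E{\max_i \mu_i - \mu_I - \alpha \tau_I}
  & = \E{\tau_I (\xi_I - \alpha)} + \E{\max_i \mu_i - U_I}
  \label{eq:identity} \\
  & \leq \sum_{i=1}^K \E{\tau_i (\xi_i - \alpha) \I{I = i} + (\mu_i - U_I)_+}\,.
  \label{eq:threshold}
\end{align}

(a) Since $\xi_i = \alpha$ and $U_I \geq U_i$, term $i$ in \eqref{eq:threshold} is at most $\tau_i \E{(Z_i - \alpha)_+} \leq \tau_i \phi(\alpha)$.

(b) Fix $i$, condition on $(\xi_j)_{j \neq i}$, and let $b = (\max_{j \neq i} U_j - \hat{\mu}_i) / \tau_i$. The variables $\xi_i$ and $Z_i$ remain independent and standard normal, and term $i$ in \eqref{eq:threshold} becomes $\tau_i F$ with
\begin{align*}
  F = \E{(\xi_i - \alpha) \I{\xi_i > b} + (Z_i - \max\{\xi_i, b\})_+}\,.
\end{align*}
It suffices to show that $F \leq 2 \phi(\alpha)$ for every fixed $b$. If $b < -\alpha$, we replace the maximum by $\xi_i$. Since $Z_i - \xi_i \sim \cN(0, 2)$, its positive part has mean $1/\sqrt{\pi}$, and so
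\begin{align*}
  F \leq \phi(b) - \alpha / 2 + 1 / \sqrt{\pi} \leq \phi(\alpha)\,.
\end{align*}
If $b \geq -\alpha$, we replace the maximum by $b$. With $m = (\alpha + b) / 2 \geq 0$,
\begin{align*}
  F \leq 2 \int_b^\infty (u - m) \phi(u) \, du
  \leq 2 \int_\alpha^\infty u \phi(u) \, du = 2 \phi(\alpha)\,.
\end{align*}
The second inequality is immediate for $b \geq \alpha$. For $b < \alpha$, the interval $[b, \alpha]$ contributes at most zero, because it is centered at $m$ and $\phi(m + y) \leq \phi(m - y)$ for $y \geq 0$.

(c) The vectors $U$ and $\mu$ have the same distribution, so the second term in \eqref{eq:identity} is zero. The first is at most $\sum_i \tau_i \E{(\xi_i - \alpha)_+} \leq \phi(\alpha) \sum_i \tau_i$.
\end{proof}

\subsection{Sum of Posterior Variances}
\label{sec:variances}

The variances do not depend on the rewards, so we are free to compute them when all rewards are zero.

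\begin{lemma}
\label{lem:variances}
For any sequence of pulled arms and any contexts of norm at most $L$, we have $\tau_{i,t} \leq \sigma_{\max}$ and $\sum_{t=1}^n \tau_{I_t,t}^2 \leq \sigma_{\max}^2 c (d+K)$.
\end{lemma}
\begin{proof}
By \eqref{eq:variance}, both claims are deterministic statements about contexts and pulls. So we fix these in advance, and draw the parameters and noise afresh. Then $\tau_{i,t}^2$ is a non-random conditional variance of $\mu_{i,t}$, and therefore $\tau_{i,t}^2 \leq \operatorname{Var}(\mu_{i,t}) \leq \sigma_{\max}^2$.

Let $D = d + K$, $s = \sigma_{\max}^2 / \sigma^2$, and $Y_t = \mu_{I_t,t}$. Up to a constant factor, the likelihood of zero rewards in all rounds before $t$ is $W_t = \exp[- \sum_{\ell < t} Y_\ell^2 / (2 \sigma^2)]$. The corresponding posterior is the prior reweighted by $W_t / \E{W_t}$, and under it $Y_t \sim \cN(0, \tau_{I_t,t}^2)$ by \cref{lem:posterior}. Hence $\E{W_{t+1}} / \E{W_t}$ is the posterior mean of $e^{-Y_t^2 / (2 \sigma^2)}$, which is given by \eqref{eq:integrals}. Multiplying these ratios, with $W_1 = 1$, we get
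\begin{align}
  \E{W_{n+1}}
  = \prod_{t=1}^n (1 + \tau_{I_t,t}^2 / \sigma^2)^{-1/2}
  \leq (1 + s)^{- \sum_t \tau_{I_t,t}^2 / (2 \sigma_{\max}^2)}\,.
  \label{eq:upper}
\end{align}
The last step is Bernoulli's inequality $1 + s x \geq (1 + s)^x$ for $x = \tau_{I_t,t}^2 / \sigma_{\max}^2 \in [0, 1]$.

Next we bound the same expectation from below. Each $Y_t$ is a linear form in the independent standard normal variables $(g_1, \dots, g_D) = (\sqrt{\lambda} \, \sbf{\theta}, v_1 / \sigma_0, \dots, v_K / \sigma_0)$. Let $S = \sum_j g_j^2$. Symmetry under sign changes and permutations gives $\condE{g_j g_k}{S} = \I{j = k} S / D$, and so $\condE{Y_t^2}{S} = \operatorname{Var}(Y_t) S / D \leq \sigma_{\max}^2 S / D$. By Jensen's inequality given $S$, then \eqref{eq:integrals}, and then the definition of $c$,
\begin{align}
  \E{W_{n+1}}
  \geq \E{e^{- s n S / (2 D)}}
  = (1 + s n / D)^{-D/2}
  = (1 + s)^{- c D / 2}\,.
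  \label{eq:lower}
\end{align}
The second claim follows by comparing the exponents in \eqref{eq:upper} and \eqref{eq:lower}.
\end{proof}

\section{Vanishing Heterogeneity}
\label{sec:extension}

This appendix is not needed for \cref{thm:main}. \citet{zhu22} asked for a bound in which $d + K$ turns into $d$ as $\sigma_0 \to 0$. We obtain one by treating the two parts of the model separately, which is an instance of the subadditivity of information gain \citep{krause11}. Let
\begin{align*}
  \Gamma = \left[d \log\left(1 + \frac{L^2 n}{\lambda \sigma^2 d}\right) +
  K \log\left(1 + \frac{\sigma_0^2 n}{\sigma^2 K}\right)\right] \Big/
  \log\left(1 + \frac{\sigma_{\max}^2}{\sigma^2}\right)\,.
\end{align*}

\begin{corollary}
\cref{thm:main} holds with $\Gamma$ in place of $c (d+K)$. Moreover, both versions of \rolints satisfy
\begin{align*}
  R(n) \leq \sigma_{\max} \sqrt{2 \Gamma n \log(n K)} + \sqrt{2/\pi} \, \sigma_{\max}\,.
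\end{align*}
\end{corollary}
\begin{proof}
In the proof of \cref{lem:variances}, condition on both $S_1 = \sum_{j \leq d} g_j^2$ and $S_2 = \sum_{j > d} g_j^2$. The same symmetries within each block give $\condE{Y_t^2}{S_1, S_2} \leq L^2 S_1 / (\lambda d) + \sigma_0^2 S_2 / K$. Then \eqref{eq:lower} becomes $\E{W_{n+1}} \geq (1 + s)^{-\Gamma / 2}$, so $\Gamma$ replaces $c (d+K)$ in \cref{lem:variances} and in \eqref{eq:final}. This proves the first claim. Since \rolints does not depend on $\alpha$, it satisfies \eqref{eq:final} for all $n \geq 1$ and $\alpha \geq 2 / \sqrt{\pi}$. The choice $\alpha = \sqrt{2 \log(n K)}$ gives the second claim.
\end{proof}

As $\sigma_0 \to 0$ with the other parameters fixed, the term of $\Gamma$ that contains $K$ vanishes, and the bound for \rolints becomes $\tilde{O}(\sqrt{d n})$.

\end{document}
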